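# DROPPING ROWS AND COLUMNS VERSUS ARBITRARY LOW-RANK PERTURBATIONS IN SPARSE LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, a full-rank least-squares problem $\min_x\|Ax-b\|_2$ with $n$ unknowns is solved in $k+1$ iterations by any preconditioner that differs from $A^TA$ in rank $k$. We ask whether dropping rows and columns of $A$ can compete with all such preconditioners. Factor sizes and operation counts are those of symbolic Cholesky factorization, and our algorithms run in expected polynomial time. For every nonzero pattern and generic values, we drop $O(k\log^{3/2}n)$ rows and columns and obtain a block factorization whose memory and cost per iteration are within a factor $2^{O(\sqrt{\log n})}$ of those of every rank-$k$ perturbation. If, in addition, each column has at most $d$ nonzeros outside some $k$ rows, we drop $O(k(d+\log n)\log^2n)$ rows and columns and obtain an ordinary factor within $O(\log^2n)$ of the best size and $O(\log^3n)$ of the best operation count. Some such restriction is necessary: on certain matrices, a perturbation built from Ruzsa–Szemerédi graphs beats dropping by a factor $\Omega(n^{1/120})$ in rank and factor size simultaneously. Finally, for every pattern we find $O(k\log^2n)$ rows whose removal gives a factor within $O(\log^2n)$ of the smallest obtainable by removing $k$ rows.

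## 1. Introduction

This paper shows how to choose a low-rank perturbation that makes the factorization of a sparse least-squares problem cheap, and compares the result with the best perturbation that exists. Avron, Ng and Toledo [3] proved that the R factor of a matrix remains an effective preconditioner when a few rows are dropped or a few columns are replaced. They left the choice of rows open and suggested a density threshold. Density, however, can say nothing about fill. If the rows represent the edges of a path with $k$ added chords, then each has two nonzeros, yet the chords cause all the fill.

There is a larger question behind this one. The convergence theory applies to every perturbation of low rank, and dropping is a very special kind. A rank-one perturbation can alter every entry of the matrix, and it can be tuned to the numerical values. Could such perturbations give much sparser factors?

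We answer both questions, assuming exact arithmetic and measuring factors by symbolic Cholesky counts. For every pattern, we drop $O(k\log^2n)$ rows and order the columns so that the size and operation count of the factor are within $O(\log^2n)$ and $O(\log^3n)$ of those of every choice of $k$ rows and every ordering (Theorem 5.1). This minimizes the standard estimate of the total solution cost to within $O(\log^4n)$.

Our main results compare dropping with *all* perturbations of rank $k$, for matrices with generic values. If the columns have at most $d$ nonzeros outside some $k$ rows, the same two ratios are achieved by dropping $O(k(d+\log n)\log^2n)$ rows and columns (Theorem 5.3). The rows may have any length, and the exceptional rows need not be known. With no assumption on the pattern, dropping $O(k\log^2n)$ rows and columns can match the longest row of the factor to within $O(\log^2n)$. It can also match the memory and the cost per iteration to within $2^{O(\sqrt{\log n})}$, provided that off-diagonal blocks of the factor are applied implicitly (Theorems 5.4 and 5.5).

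For explicitly stored factors, the assumption on the columns cannot be removed. We construct matrices with a rank-$k$ perturbation whose factor is smaller, by a factor $\Omega(n^{1/120})$, than any obtained by dropping up to a constant times $kn^{1/120}$ rows and columns (Theorem 7.1).

The results are theoretical. The algorithms solve linear programs, and we have not optimized their constants or running times.

## 2. Background

**2.1. Perturbed Factorizations and Runaway Eigenvalues.** Let $M=R^TR$ be positive definite. The generalized eigenvalues of $(A^TA,M)$ that differ from 1 are called *runaways* [3]. Their number is $\operatorname{rank}(A^TA-M)$. If there are $k$ of them, then LSQR [14] preconditioned by $R$ terminates within $k+1$ iterations. So does the equivalent conjugate-gradient iteration, which needs only solves with $M$.

Heath [11] handles dense rows by a direct updating method. Scott and Tůma [16] discuss more recent row-splitting methods. We know of no published guarantee that relates a choice of rows to the best choice, or to the best perturbation of a given rank.

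**2.2. Orderings and Deletion Problems.** When nothing may be dropped, we have the classical ordering problem. Agrawal, Klein and Ravi [1] approximate the factor size within $O(\sqrt\Delta\log^4n)$ for graphs of maximum degree $\Delta$; see [6] for a review. Long rows make $\Delta$ large, so we cannot use that bound. A constant ratio is impossible under the Small-Set Expansion Hypothesis [18].

The closest work on deletion concerns treewidth, which measures only the longest row of the factor. Bansal, Reichman and Umboh [4] give bicriteria algorithms that delete edges to reduce it. Gupta, Lee, Li, Manurangsi and Włodarczyk [10] reduce it by repeatedly separating a shrinking set of terminals, using an algorithm of Lee [12].

We borrow this iteration, the idea of a spreading constraint on terminals, and the rounding of Calinescu, Karloff and Rabani [5]. To control the whole factor we must also limit the boundary of each piece, and keep dropped lines and separator columns on separate budgets. Lemma 4.3 uses closure under lowest common ancestors, as in protrusion decompositions [8]. Lemma 4.4 is a form of the connection between generic rank and matchings [7]. The implicit storage of off-diagonal blocks is due to George [9].

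## 3. Preliminaries

This section fixes the notation and recalls the facts about elimination that we need. Throughout, $A$ is a real $m$-by-$n$ matrix of full column rank with $|A|$ nonzeros, $n\ge2$, and $V$ is its set of columns. In a graph, $N(K)$ is the set of vertices outside $K$ that have a neighbor in $K$.

**Definition 3.1.** A *$k$-perturbation* is a symmetric positive definite matrix $M$ with $\operatorname{rank}(A^TA-M)\le k$. Its graph $G(M)$ has vertex set $V$ and an edge for each pair of off-diagonal nonzeros.

**Definition 3.2.** A *line* is a row or a column. The *pattern graph* is the bipartite graph on the lines with an edge for each nonzero of $A$. A *link* is a path $u,e,v$ in it, where $u\ne v$ are columns and $e$ is a row. For a set $D$ of *dropped* lines, $G_D$ is the graph on $V$ that joins the ends of every link disjoint from $D$.

Dropped columns are isolated in $G_D$. Dropping may destroy the rank, but this is easily repaired.

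**Lemma 3.3.** *For every $D$ there is a $3|D|$-perturbation $M_D=\hat A^T\hat A$ with $G(M_D)\subseteq G_D$ and $|\hat A|\le|A|+n$.*

*Proof.* Set the lines in $D$ to zero. Each changes $A^TA$ by rank at most two and lowers the rank of $A$ by at most one. Appending at most $|D|$ rows of the identity restores full column rank and creates no edges. $\square$

The appended rows can be found during the factorization, by replacing each zero pivot with 1.

**Definition 3.4.** Let $\pi$ be an ordering of a graph $G$ on $V$. Let $C_v$ be the component containing $v$ in the subgraph induced by $v$ and its predecessors. Define
$$\beta(v)=\{v\}\cup N(C_v),\qquad c_v=|\beta(v)|,\qquad \Phi_p(G,\pi)=\sum_vc_v^p,\qquad \nu(w)=|\{v:c_v>w\}|.$$
If $N(C_v)\neq\emptyset$, its earliest vertex is the *parent* of $v$. This defines the *elimination forest*.

**Theorem 3.5.** ([13, 15]) *Row $v$ of the symbolic Cholesky factor has $c_v$ entries. In the elimination forest, the subtree rooted at $v$ has vertex set $C_v$. Every $y\in N(C_v)$ is an ancestor of $v$, and $y\in\beta(z)$ for every $z$ on the path from $v$ to $y$.*

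In particular, every edge joins a vertex to an ancestor, and $N(C_v)\subseteq\beta(v')$ when $v'$ is the parent of $v$. Passing to a subgraph cannot increase any $c_v$. For $q\ge2$ and $p\ge1$, summing a geometric series for each vertex gives
$$\sum_{i\ge0}q^{ip}\,\nu(q^i)\le2\Phi_p(G,\pi).\tag{3.1}$$

The size of the factor is $\Phi_1$, and the Cholesky operation count is $\Theta(\Phi_2)$. Solving the problem with a $k$-perturbation therefore costs $O(T)$ operations, where
$$T=\Phi_2+(k+1)(|A|+\Phi_1),\tag{3.2}$$
apart from the cost of forming $M$. For a dropped set we evaluate (3.2) with $k=|D|$. These counts ignore all cancellation, including the systematic cancellation in the R factor of a matrix without the strong Hall property.

**Definition 3.6.** The matrix $A$ is *generic* if every minor of $A^TA$ is nonzero unless it vanishes identically as a polynomial in the nonzero entries of $A$. The *fan* of a column is the largest number of links that start at it and are otherwise disjoint.

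Almost every matrix with a given pattern is generic. Some hypothesis on the values is unavoidable: a dense matrix may have orthogonal columns, and its pattern does not reveal this. The fan of a column is at most its number of nonzeros, and also at most its degree in $G_\emptyset$.

## 4. Structural Theory

This section shows that a sparse factor forces the pattern of $A$ to break into small pieces at every scale, even when the factor belongs to an arbitrary perturbation. We fix a set $\mathcal L$ of lines that may be dropped. Unless stated otherwise, it contains all the lines.

**Definition 4.1.** Let $U\subseteq V$ be a set of *terminals*. A pair $(D,X)$ with $D\subseteq\mathcal L$ and $X\subseteq V$ is a *$(U,W,b)$-split* if every component of $G_D-X$ that meets $U$ contains at most $W$ terminals and has at most $b$ neighbors in $G_D$.

**Definition 4.2.** An ordered graph $(G^*,\pi^*)$ on $V$, with counting function $\nu$, is a *$(k,\Gamma)$-target* if for all $U\subseteq V$ and all integers $w,W\ge1$ there is a $(U,W,\Gamma w)$-split $(D,X)$ with $|D|\le k$ and
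$$|X|\le5\nu(w)+4w|U|/W.\tag{4.1}$$

The splits refer to the pattern of $A$. The target enters only through $\nu$.

**4.1. From Orderings to Splits.** We first separate a graph using its own elimination forest.

**Lemma 4.3.** *For every ordered graph $(G,\pi)$, every $U\subseteq V$ and all integers $w,W\ge1$, there is a set $X$ satisfying (4.1) such that every component of $G-X$ has at most $W$ vertices of $U$ and at most $4w$ neighbors. In particular, $(G_D,\pi)$ is a $(|D|,4)$-target for every $D\subseteq\mathcal L$.*

*Proof.* The vertices with $c_v>w$ induce a subforest of the elimination forest. Call one of its trees *large* if it contains a vertex with $c_v>2w$, and let $Y$ be the union of the large trees. Roots of the elimination forest have $c_v=1$, and $c_v$ decreases by at most one from a vertex to its parent. Each large tree therefore has more than $w$ vertices, so there are at most $\nu(w)/w$ of them. Mark their roots.

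Next, in a copy of the forest, repeatedly mark a lowest vertex whose remaining subtree contains more than $W$ vertices of $U$, and discard that subtree. This makes at most $|U|/W$ marks. Let $Z$ be the closure of all marked vertices under lowest common ancestors. The closure at most doubles their number. Define
$$X=Y\cup\bigcup_{z\in Z}\beta(z).$$

If $z\notin Y$, then $|\beta(z)|\le2w$. If $z$ lies in a large tree with root $z_0$, then $\beta(z)\subseteq Y\cup N(C_{z_0})$. Here $|N(C_{z_0})|\le w$, since the parent of $z_0$ has count at most $w$. Hence
$$|X|\le\nu(w)+2w\cdot2\bigl(\nu(w)/w+|U|/W\bigr),$$
which is (4.1). It also follows that $X$ is the union of the sets $\beta(z)$ over $z\in Y\cup Z$.

Let $K$ be a component of $G-X$. If $u\notin X$ is adjacent to a descendant $y$, then $u\in\beta(z)$ along the whole path from $y$ to $u$, so that path avoids $Y\cup Z$. Thus $K$, together with every vertex adjacent to an ancestor in $K$, lies in one tree $S$ of the forest obtained by deleting $Y\cup Z$. The second set of marks ensures that $|K\cap U|\le W$.

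Let $\tau$ be the root of $S$. A vertex outside $S$ whose parent is in $S$ belongs to $Z$. There is at most one such vertex $\mu$, because the lowest common ancestor of two would lie in both $S$ and $Z$.

Now let $y\in N(K)$. If $y\notin S$, then $y$ is an ancestor of its neighbor in $K$, so $y\in N(C_\tau)$. If $y\in S$, then $y\in X$ implies that $y\in N(C_z)$ for a descendant $z\in Y\cup Z$. The path from $z$ to $y$ enters $S$ at the parent $\mu'$ of $\mu$, so $y\in\beta(\mu')$. Neither $\tau$ nor $\mu'$ is in $Y$, and therefore $|N(K)|\le4w$. $\square$

**4.2. From Runaways to Dropped Lines.** The graph of an arbitrary perturbation may have little in common with $G_\emptyset$. The next lemma relates the two. It is our only use of genericity.

**Lemma 4.4.** *Let $A$ be generic, let $M$ be a $k$-perturbation, and let $I,J\subseteq V$ be disjoint sets with $M_{I,J}=0$. Then every family of disjoint links from $I$ to $J$ has at most $k$ members. Consequently, some set of at most $3k$ lines meets all links from $I$ to $J$.*

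*Proof.* Suppose that $u_i,e_i,v_i$, for $1\le i\le k+1$, are disjoint links from $I$ to $J$. Consider the minor $\det[(A^TA)_{u_iv_j}]$. It equals 1 when the entries on the links are set to 1 and all other entries to 0. It is therefore not the zero polynomial, and so it is nonzero at $A$. But it is also a minor of order $k+1$ of $A^TA-M$, a contradiction. For the second claim, take the lines of a maximal family. $\square$

We now show that every perturbation is a target.

**Theorem 4.5.** *Let $A$ be generic, let $M$ be a $k$-perturbation, and let $\pi^*$ be any ordering. The following claims hold:*

(1) *$(G(M),\pi^*)$ is a $(6k,n)$-target.*

(2) *Suppose that all fans are at most $d$ after some set $D_0$ of at most $k$ lines is deleted. Then for every integer $1\le g\le d$, the pair $(G(M),\pi^*)$ is a $(7k+3gk\lceil\log_2n\rceil,\;12d/g)$-target.*

*Proof.* Given $U$, $w$ and $W$, apply Lemma 4.3 to $G(M)$ to obtain $X$. Call the components of $G(M)-X$ *pieces*, and write $N_M(K)$ for the neighborhood of a piece in $G(M)$. Each piece has at most $W$ terminals, and $|N_M(K)|\le b=4w$.

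Take a maximal family of disjoint links whose ends lie in different pieces. Color each piece red or blue at random. For some coloring, at least half of these links have ends of different colors. The block of $M$ between the two colors is zero, so the family has at most $2k$ members by Lemma 4.4.

Let $D_1$ be the set of its at most $6k$ lines. By maximality, $G_{D_1}$ has no edge between different pieces. For every $D\supseteq D_1$, each component of $G_D-X$ thus lies in a piece, and its neighbors are among that piece's neighbors in $G_D$. This proves Claim 1.

For Claim 2, start with $D=D_0\cup D_1$. In $G_D$, a column $v\in X$ is adjacent to at most $d$ pieces. Indeed, surviving links from $v$ to different pieces use different rows, since a shared row would join the pieces.

Call a piece *bad* if it has more than $(1+2d/g)b$ neighbors in $G_D$. Suppose that the set $\mathcal K$ of bad pieces is nonempty. Consider the triples $(K,K',v)$ in which $K\ne K'$ are bad, $v\in N_M(K')$, and $v$ is adjacent to $K$ in $G_D$. There are at most $db|\mathcal K|$ of them. Assign the bad pieces to $g$ groups at random. For some assignment, at most $db|\mathcal K|/g$ triples have $K$ and $K'$ in the same group.

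For each group, let $I$ be the union of its pieces, and let $J$ consist of the columns of $X$ that are in $N_M(K)$ for no piece $K$ of the group. Then $M_{I,J}=0$. Add to $D$ the at most $3k$ lines given by Lemma 4.4.

After this, every neighbor of $K\in\mathcal K$ lies either in $N_M(K)$ or in $N_M(K')$ for another piece $K'$ of its group. A piece that is still bad therefore accounts for more than $2db/g$ of the triples within groups. So fewer than half of the pieces in $\mathcal K$ are still bad, and no other piece has become bad.

After $\lceil\log_2n\rceil$ rounds, each dropping at most $3gk$ lines, no bad piece remains. Since $(1+2d/g)b\le12(d/g)w$, Claim 2 follows. $\square$

**4.3. From Splits to Orderings.** The splits above depend on a target that we do not know. Section 6 proves the next two theorems, which show that we need not know it. We call an algorithm *efficient* if it is randomized, always meets its guarantee, and runs in expected time polynomial in $m+n$.

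Let $H_n$ be the $n$th harmonic number, and let $\alpha=\lceil192H_n\rceil=O(\log n)$.

**Theorem 4.6.** *Given the pattern, $\mathcal L$, $U$, $W\ge1$, $b$ and $k$, an efficient algorithm finds a $(U,2W,16b+2W)$-split $(D,X)$ with $|D|\le\alpha k$. It satisfies $|X|\le\alpha|X^*|$ for every $(U,W,b)$-split $(D^*,X^*)$ with $|D^*|\le k$.*

**Theorem 4.7.** *Given the pattern, $\mathcal L$, $k$ and $\Gamma$, an efficient algorithm finds $D\subseteq\mathcal L$ with $|D|=O(k\log^2n)$ and an ordering $\pi$ such that, for every $(k,\Gamma)$-target $(G^*,\pi^*)$ and $p=1,2$,*
$$\Phi_p(G_D,\pi)=O\bigl((\Gamma+\log n)^p\log n\bigr)\,\Phi_p(G^*,\pi^*).$$

## 5. Applications to Least-Squares Solvers

This section derives the main results. In each of them the dropped set and the ordering are computed from the pattern alone, and the preconditioner $M_D$ needs at most $3|D|+1$ iterations. All implied constants are absolute.

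**5.1. Deciding Which Rows to Drop.** The first result holds for all values. Taking $\mathcal L$ to be the set of rows gives the setting of [3, Section 5.1].

**Theorem 5.1.** *Given any pattern, $\mathcal L$ and $k$, an efficient algorithm finds $D\subseteq\mathcal L$ with $|D|=O(k\log^2n)$ and an ordering $\pi$ such that*
$$\Phi_p(G_D,\pi)=O(\log^{p+1}n)\,\Phi_p(G_{D^*},\pi^*),\qquad p=1,2,$$
*for every $D^*\subseteq\mathcal L$ with $|D^*|\le k$ and every ordering $\pi^*$.*

*Proof.* By Lemma 4.3, $(G_{D^*},\pi^*)$ is a $(k,4)$-target. Apply Theorem 4.7. $\square$

**Corollary 5.2.** *An efficient algorithm minimizes the cost (3.2), over all $D\subseteq\mathcal L$ and all orderings, to within $O(\log^4n)$.*

*Proof.* Run the algorithm for $k=0,\dots,|\mathcal L|$ and keep the cheapest output. When $k$ is the size of an optimal set, $|D|+1$ and $\Phi_1$ each lose a factor $O(\log^2n)$, and $\Phi_2$ loses $O(\log^3n)$. $\square$

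**5.2. Competing with All Perturbations When Columns Are Sparse.** The competitor may now depend on the values of $A$ in any way.

**Theorem 5.3.** *Let $A$ be generic, and suppose that all fans are at most $d$ after some set of at most $k$ lines is deleted. Given $k$, $d$ and an integer $1\le g\le d$, an efficient algorithm finds a set $D$ of $O(gk\log^3n)$ lines and an ordering $\pi$ such that*
$$\Phi_p(G_D,\pi)=O\bigl((d/g+\log n)^p\log n\bigr)\,\Phi_p(G(M),\pi^*),\qquad p=1,2,$$
*for every $k$-perturbation $M$ and every ordering $\pi^*$.*

*Proof.* Apply Theorem 4.7 with the parameters in Claim 2 of Theorem 4.5. $\square$

With $g=\lceil d/\log_2n\rceil$ we drop $O(k(d+\log n)\log^2n)$ lines, and the two ratios are $O(\log^2n)$ and $O(\log^3n)$. The cost (3.2) is then within $O((d+\log n)\log^4n)$ of that of every $k$-perturbation.

**5.3. Competing with All Perturbations on Every Pattern.** Without a bound on the fans, Theorem 4.5 controls the terminals in each piece but not its boundary. Two measures of cost do not depend on the boundaries.

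Both proofs use the following construction. Start with $U_0=V$. At stage $i$, apply Theorem 4.6 with terminals $U_i$, a parameter $W_i$, $b=n$ and budget $6k$, and call the result $(D_i,U_{i+1})$. If $A$ is generic and $\nu$ belongs to any ordered $k$-perturbation, Claim 1 of Theorem 4.5 gives
$$|U_{i+1}|\le5\alpha\nu(w)+4\alpha w|U_i|/W_i\qquad\text{for every integer }w\ge1.\tag{5.1}$$
If $W_i\ge n$, then $(\emptyset,\emptyset)$ is a $(U_i,W_i,n)$-split, so $U_{i+1}=\emptyset$.

Let $D=\bigcup_iD_i$. Let $V_i$ be the set of columns whose last appearance is in $U_i$, and order the columns as $V_0,V_1,\dots$. The set $V_0\cup\dots\cup V_i$ avoids $U_{i+1}$. Hence
$$\text{each component of }G_D[V_0\cup\dots\cup V_i]\text{ has at most }2W_i\text{ vertices in }V_i.\tag{5.2}$$

**Theorem 5.4.** *Let $A$ be generic. Let $w^*$ be the minimum of $\max_vc_v$ over all $k$-perturbations and all orderings. Given $k$, an efficient algorithm finds a set $D$ of $O(k\log^2n)$ lines and an ordering of $G_D$ with $\max_vc_v=O(w^*\log^2n)$.*

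*Proof.* For $w=1,2,\dots$, run $L=\lfloor\log_2n\rfloor+1$ stages with $W_i=8\alpha w$. Accept the first run that ends with $U_L=\emptyset$. For an optimal perturbation $\nu(w^*)=0$, so at $w=w^*$ each stage halves $|U_i|$ by (5.1). The accepted $w$ is therefore at most $w^*$, and $|D|\le6\alpha kL$.

If $u\in\beta(v)\cap V_i$, then $v\in C_u\subseteq V_0\cup\dots\cup V_i$. By (5.2), each $v$ has at most $2W_i$ such vertices $u$. Thus $c_v\le16\alpha wL$. $\square$

**Theorem 5.5.** *Let $A$ be generic. Let $F$ be the minimum of $\Phi_1$ over all $k$-perturbations and all orderings. Given $k$, an efficient algorithm finds a set $D$ of $O(k\log^{3/2}n)$ lines and a partition of the columns with the following property. The corresponding block factorization of $M_D$ occupies $2^{O(\sqrt{\log n})}F$ words in addition to $A$, and it solves a system with $M_D$ in $2^{O(\sqrt{\log n})}(|A|+F)$ operations.*

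*Proof.* Let $L=\lceil\sqrt{\log_2n}\,\rceil$ and $q=2^L$. Run $L$ stages with $W_i=8\alpha q^{i+1}$. Since $W_{L-1}\ge n$, we have $U_L=\emptyset$. Also $|D|\le6\alpha kL$.

Use (5.1) with $w=q^i$ and an optimal perturbation:
$$|U_{i+1}|\le5\alpha\nu(q^i)+|U_i|/(2q).$$
Let $\sigma=\sum_iq^i|U_i|$. By (3.1), $\sigma\le n+10\alpha qF+\sigma/2$. Since $n\le F$, this gives $\sigma\le22\alpha qF$.

Let $M_i$ be the principal submatrix of $M_D$ on $V_0\cup\dots\cup V_i$. Put $S_0=M_0$, and for $i\ge1$ write
$$M_i=\begin{bmatrix}M_{i-1}&E_i\\E_i^T&P_i\end{bmatrix},\qquad S_i=P_i-E_i^TM_{i-1}^{-1}E_i.$$
By (5.2), $S_i$ is block diagonal after a permutation, with blocks of order at most $2W_i$. We store only the Cholesky factors of these blocks. Their total size is at most
$$\sum_i2W_i|U_i|=16\alpha q\sigma=O(\alpha^2q^2F).$$

To solve a system with $M_i$ and right-hand side $(f_1,f_2)$, compute
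$$y=M_{i-1}^{-1}f_1,\qquad x_2=S_i^{-1}(f_2-E_i^Ty),\qquad x_1=y-M_{i-1}^{-1}E_ix_2.$$
Products with $E_i$ and $E_i^T$ are performed through $\hat A$ and $\hat A^T$, in $O(|A|)$ operations. There are two recursive solves at each of fewer than $L$ levels. The total is $O(2^L(|A|+\alpha^2q^2F))$ operations, with $O(Ln)$ words of workspace. $\square$

Each column of $S_i$ can be formed with one solve with $M_{i-1}$, so the factorization can be built in polynomially many operations within the same memory bound. We do not claim that this setup cost is close to the competitor's $\Phi_2$.

## 6. An Algorithm for Dropping and Ordering

This section proves Theorems 4.6 and 4.7.

**6.1. Finding One Split.** Give each line $a$ two variables $r_a,x_a\in[0,1]$. They represent dropping $a$ and placing it in $X$. We fix $r_a=0$ outside $\mathcal L$ and $x_a=0$ on rows.

The *length* of $a$ is $\ell_a=r_a+x_a$. For a terminal $t$, let $\delta(t,a)$ be the least total length of the lines on a path from $t$ to $a$ in the pattern graph, not counting $a$. Thus $\delta(t,t)=0$. Writing $y_+=\max(y,0)$, we minimize $\sum_ax_a$ subject to $\sum_ar_a\le k$ and
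$$\sum_{t\in U}\bigl(1-\delta(t,v)-\ell_v\bigr)_+\le W\qquad(v\in V),\tag{6.1}$$
$$\sum_{v\in V\setminus\{t\}}\bigl(x_v-\delta(t,v)\bigr)_+\le b\qquad(t\in U).\tag{6.2}$$

Larger distances only help these constraints. We can therefore replace the distances by variables with $\delta(t,t)=0$ and $\delta(t,a')\le\delta(t,a)+\ell_a$ for adjacent $a,a'$. This gives a linear program of polynomial size. It is feasible, as $r=0$ and $x=1$ on all columns shows. Below, $\delta$ denotes the true distances.

*Proof of Theorem 4.6.* Given a split $(D^*,X^*)$ with $|D^*|\le k$, let $r$ and $x$ be the indicators of $D^*$ and $X^*\setminus D^*$. Every term in (6.1) and (6.2) is then 0 or 1. A term of (6.1) is 1 only if $t$ and $v$ lie in one component of $G_{D^*}-X^*$. A term of (6.2) is 1 only if $v$ is a neighbor of the component of $t$. The optimum $\xi$ of the program is therefore at most $|X^*|$.

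To round an optimal solution, choose $\rho$ uniformly in $[0,1/16]$ and order the terminals at random. The *center* of a line $a$ is the first terminal $t$ with $\delta(t,a)\le\rho$, if there is one. The line is *cut* if its center satisfies $\delta(t,a)+\ell_a>\rho$.

The $j$th closest terminal to $a$ cuts it only if $\rho$ falls in an interval of length $\ell_a$ and that terminal precedes the $j-1$ closer ones. So $a$ is cut with probability at most $16H_n\ell_a$.

Let $D$ consist of the cut lines with $r_a>x_a$, and let $X_0$ consist of the other cut lines. Cut lines have positive length, so $X_0\subseteq V$. Clearly $D\subseteq\mathcal L$. The expected sizes of $D$ and $X_0$ are at most $32H_nk$ and $32H_n\xi$. By Markov's inequality,
$$|D|\le96H_nk\quad\text{and}\quad|X_0|\le96H_n\xi$$
hold together with probability at least $1/3$. We repeat the rounding until they do.

If an uncut line has center $t$, then each neighbor $a'$ satisfies $\delta(t,a')\le\rho$, so $a'$ has a center no later than $t$. By symmetry, an uncut neighbor has center exactly $t$.

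Dropped columns are isolated and need no attention. Let $K$ be any other component of $G_D-X_0$ that meets $U$. Every terminal has a center, so all columns of $K$ and all undropped rows that meet $K$ share one center $t$. For $t'\in K\cap U$ and $v\in N(K)$ we obtain
$$\delta(t',t)+\ell_t=\delta(t,t')+\ell_{t'}\le\tfrac1{16},\qquad\delta(t,v)\le\tfrac1{16},\qquad\delta(t',v)\le\tfrac18.$$
The first inequality and constraint (6.1) at the column $t$ give $|K\cap U|\le2W$.

Call $v\in X_0$ *heavy* if $\ell_v\ge1/4$, and *light* otherwise. A heavy neighbor of $K$ has $x_v\ge1/8$, and it differs from $t$ because $\ell_t\le1/16$. It contributes at least $1/16$ to (6.2). So $K$ has at most $16b$ heavy neighbors.

Light neighbors are counted from the other side. If $v$ is light, then every terminal in a component adjacent to $v$ contributes more than $1/2$ to (6.1) at $v$. There are at most $2W$ such terminals. Hence
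$$\sum_K|K\cap U|\cdot(\text{number of light neighbors of }K)\le2W|X_0|.$$
The components with more than $2W$ light neighbors thus contain at most $|X_0|$ terminals in all. Add these terminals to $X_0$ to form $X$. Then $(D,X)$ is the required split, and $|X|\le192H_n\xi\le\alpha|X^*|$. $\square$

**6.2. Combining the Scales.** We compute one split for each power of two. A later split may place many separator columns inside an earlier component, which would enlarge the boundaries there. We then use the boundary of that component in their place.

Let $W_i=32\alpha2^i$ and $B_i=(16\Gamma+64\alpha)2^i$. Start with $U_0=V$ and any ordering $\pi_0$. While $U_i\neq\emptyset$, perform the following steps.

(1) Apply Theorem 4.6 with terminals $U_i$, parameters $W_i$ and $b=\Gamma2^i$, and budget $k$. This gives a $(U_i,B_i,B_i)$-split $(D_i,X_i)$. Let $G_{i+1}=G_{D_0\cup\dots\cup D_i}$.

(2) Call a component $P$ of $G_{i+1}-U_i$ *crowded* if $|P\cap X_i|>|N(P)|$. Form $U_{i+1}$ from $X_i$ by replacing $P\cap X_i$ with $N(P)$ for every crowded $P$.

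(3) Form $\pi_{i+1}$ from $\pi_i$ by moving $U_{i+1}$ to the end, keeping the relative order within both parts.

Step 2 ensures that $|U_{i+1}|\le|X_i|$. Once $W_i\ge n$ we have $X_i=\emptyset$, so the loop ends after $L=O(\log n)$ stages. The output is $D=\bigcup_iD_i$ and $\pi=\pi_L$.

**Lemma 6.1.** *For $0\le i<L$, every component of $G_D-U_{i+1}$ has at most $B_i$ vertices in $U_i$ and at most $B_{i+1}$ neighbors.*

*Proof.* Such bounds survive the deletion of edges, and so does the property of being a split. We may therefore work in $G_{i+1}$. By induction, each component of $G_{i+1}-U_i$ has at most $B_i$ neighbors; this is vacuous for $i=0$.

A crowded $P$ avoids $U_{i+1}$ and has all its neighbors in it. It is thus a component of $G_{i+1}-U_{i+1}$, and it satisfies the claim. Any other component $Q$ avoids the crowded ones, and hence avoids $X_i$. Its neighbors lie in $U_{i+1}\subseteq X_i\cup U_i$.

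If $Q$ meets $U_i$, let $K$ be the component of $G_{i+1}-X_i$ that contains it. Then $|Q\cap U_i|\le B_i$ and $N(Q)\subseteq N(K)\cup(K\cap U_i)$. Otherwise $Q$ lies in an uncrowded $P$, and $N(Q)\subseteq N(P)\cup(P\cap X_i)$. In both cases $|N(Q)|\le2B_i=B_{i+1}$. $\square$

*Proof of Theorem 4.7.* We have $|D|\le\alpha kL=O(k\log^2n)$.

Let $C^i_u$ and $c^i_u$ refer to $(G_D,\pi_i)$. The set $U_i$ comes last in $\pi_i$. For $u\notin U_{i+1}$, step 3 removes $U_{i+1}$ from the predecessors of $u$ and changes nothing else about them. Therefore
$$C_u^{i+1}\subseteq C_u^i\setminus U_{i+1},\qquad N(C_u^{i+1})\subseteq N(C_u^i)\cup(C_u^i\cap U_{i+1}).\tag{6.3}$$

Let $a_i(v)$ be the number of vertices $u\notin U_i$ with $v\in C^i_u$. A vertex counted by $a_{i+1}(v)$ is either counted by $a_i(v)$, or lies in $U_i$ and in the component of $v$ in $G_D-U_{i+1}$. By Lemma 6.1, $a_{i+1}(v)\le a_i(v)+B_i$. Since $a_0(v)=0$, we get $a_i(v)\le B_i$.

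For $v\notin U_i$, each member of $\{v\}\cup N(C_v^i)$ is either counted by $a_i(v)$ or is a neighbor of the component of $v$ in $G_D-U_i$. Hence $c^i_v\le2B_i$.

Define $\Psi_i=\sum_{u\notin U_i}(c_u^i)^p$, so that $\Psi_0=0$ and $\Psi_L=\Phi_p(G_D,\pi)$. Every count that appears in $\Psi_{i+1}$ is at most $4B_i$. At most $|U_i|$ of its terms are new. By (6.3), the increases in the other counts total at most
$$\sum_{u\notin U_i}|C_u^i\cap U_{i+1}|=\sum_{v\in U_{i+1}}a_i(v)\le B_i|U_{i+1}|.$$
A unit increase in a count raises its $p$th power by at most $p(4B_i)^{p-1}$. Thus $\Psi_{i+1}-\Psi_i\le(4B_i)^p(|U_i|+|U_{i+1}|)$. Summing over $i$ gives
$$\Phi_p(G_D,\pi)\le2(4B_0)^p\sigma,\qquad\text{where }\sigma=\sum_i2^{ip}|U_i|.$$

Now let $(G^*,\pi^*)$ be any $(k,\Gamma)$-target. Theorem 4.6 and (4.1), with $w=2^i$, give
$$|U_{i+1}|\le5\alpha\nu(2^i)+|U_i|/8.$$
Multiply by $2^{(i+1)p}$ and sum. Using $p\le2$ and (3.1), we obtain $\sigma\le n+40\alpha\Phi_p(G^*,\pi^*)+\sigma/2$. Hence $\sigma\le82\alpha\Phi_p(G^*,\pi^*)$. Since $B_0=O(\Gamma+\log n)$, the theorem follows. $\square$

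## 7. An Example in Which Dropping Loses

This section shows that Theorem 5.3 fails without a bound on the fans. We use a Ruzsa–Szemerédi graph of Alon, Moitra and Sudakov [2], a nearly complete graph whose edges split into large induced matchings. The idea of summing data along each matching comes from coded caching [17]. Here it lets one rank-one change move many rows onto columns where they cause little fill.

**Theorem 7.1.** *For infinitely many $n$ there are a pattern with $n$ columns, an integer $k\ge1$ and a number $\gamma\ge(n/2)^{1/120}$ with the following property. Every matrix with this pattern has a $k$-perturbation $M$ and an ordering $\pi^*$ such that*
$$\Phi_p(G_D,\pi)\ge2^{-15}\gamma\,\Phi_p(G(M),\pi^*),\qquad p=1,2,$$
*for every set $D$ of at most $\gamma k/128$ lines and every ordering $\pi$.*

*Proof.* Let $h$ be a positive multiple of 12, and define
$$\gamma=2^{h/12},\qquad t=32^h=\gamma^{60},\qquad s=t/\gamma,\qquad k=2t^2/\gamma^2.$$
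Let $a$ and $b$ range over the $t$ words of length $h$ on 32 letters. The columns are $z_{ab}$ and $y_{bj}$, for $1\le j\le s$. Thus $n=t^2+st\le2\gamma^{120}$. The columns $z_{ab}$ with a common $a$ form a *group*. The matrix has three kinds of rows:

- a row with a single nonzero for each column;
- a row with two nonzeros for each pair of columns in a group;
- for each $(a,b)$, a row $e_{ab}$ with nonzeros in $z_{ab},y_{b1},\dots,y_{bs}$.

We first construct the perturbation. Call two words *close* if they agree in at least $h/4$ positions, and *far* otherwise. A word is close to at most $2^h32^{3h/4}=t/\gamma^3$ words.

By the Gilbert–Varshamov bound, there is a binary linear code of length $h$ and minimum distance at least $h/4$ with at least $2^{(1-H(1/4))h}\ge\gamma^2$ codewords, where $H$ is the binary entropy function. Let a codeword act on $(a,b)$ by exchanging the letters of $a$ and $b$ at the positions in its support. This preserves the positions of agreement, so it maps far pairs to far pairs. No nonzero codeword fixes a far pair, since its support is larger than the set of agreements. The far pairs therefore fall into at most $t^2/\gamma^2$ orbits.

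If $(a,b)$ and $(a',b')$ are distinct members of an orbit, then $b'$ agrees with $a$ on the support of a nonzero codeword. So $b'$ is close to $a$.

Let $f_{ab}$ be the part of the row $e_{ab}$ in the $y$ columns. For each orbit $O$, subtract the vector $\sum_{(a,b)\in O}f_{ab}$ from every row $e_{ab}$ with $(a,b)\in O$. This is a change of rank at most one for each orbit. The resulting matrix $\hat A$ has full column rank because the singleton rows are untouched. Since $\operatorname{rank}(\hat A-A)\le k/2$, the matrix $M=\hat A^T\hat A$ is a $k$-perturbation.

In a modified row $e_{ab}$ the part $f_{ab}$ cancels. Hence every row $e_{ab}$ of $\hat A$, modified or not, involves only $z_{ab}$ and columns $y_{b'j}$ with $b'$ close to $a$. Let $\pi^*$ place the $z$ columns first. Their counts are at most $t+st/\gamma^3\le2st/\gamma^3$, and the counts of the $y$ columns are at most $st$. Therefore
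$$\Phi_p(G(M),\pi^*)\le t^2(2st/\gamma^3)^p+(st)^{p+1}\le2t^2(st)^p/\gamma.\tag{7.1}$$

We now bound what dropping can achieve. Let $|D|\le\gamma k/128=st/64$. Let $Z$ contain the dropped columns and one $z$ column from each dropped row that is not a singleton. Let $G'$ be $G_\emptyset$ without the edges between $y$ columns. Then $|Z|\le st/64$ and $G'-Z\subseteq G_D$, so it suffices to bound the counts in $G'-Z$.

Given $\pi$, consider the first $3t^2/4$ of the $z$ columns outside $Z$. At least $t^2/4$ of them are preceded, in $G'-Z$, by at least $t/2$ members of their own group. Let $v$ be one of these. Groups are cliques, so $C_v$ contains those members.

Suppose that $|N(C_v)|\le st/64$, and let $Z'=Z\cup N(C_v)$. Then $|Z'|\le st/32\le t^2/32$, and $Z'$ contains every neighbor of $C_v$ in $G'$. At most $t/32$ words $b$ have all their columns $y_{bj}$ in $Z'$. So for at least $t/4$ words $b$, the set $C_v$ contains some $y_{bj}$. For these words, every $z_{ab}$ lies in $C_v\cup Z'$.

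A group disjoint from $C_v$ thus has at least $t/4$ members in $Z'$, and there are at most $t/8$ such groups. Every other group is contained in $C_v\cup Z'$. It follows that $C_v$ contains at least $7t^2/8-t^2/32>3t^2/4$ of the $z$ columns. This contradicts the choice of $v$.

Hence $\Phi_p(G_D,\pi)\ge(t^2/4)(st/64)^p\ge2^{-14}t^2(st)^p$. Comparing with (7.1) completes the proof. $\square$

Every column in this example has $t+1$ nonzeros and $\gamma=t^{1/60}$, so the loss in Theorem 5.3 must grow polynomially with $d$. Theorem 5.5 still applies to generic matrices with this pattern. The polynomial advantage in storage thus disappears when off-diagonal blocks are applied implicitly.

## 8. Conclusions

This paper compared dropping with the full class of preconditioners that have at most $k$ runaway eigenvalues. The best rows to drop can be approximated for every pattern, with polylogarithmic losses in their number and in the cost of the factor. For generic matrices whose columns are sparse outside $k$ rows, dropping rows and columns is nearly as good as any perturbation. For general patterns it can be polynomially worse with explicit factors. For generic values, a block representation reduces the loss in memory and in cost per iteration to $2^{O(\sqrt{\log n})}$.

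The comparison does not cover factors that are sparse because of cancellation during elimination, or preconditioners whose eigenvalues cluster in an interval rather than at 1. We have not analyzed rounding errors. It remains open whether the loss in Theorem 5.5 can be made polylogarithmic, and whether the setup cost can be matched as well.
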